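# On the estimation of varextropy under independent and strongly mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the window sizes $m$ for which two spacing estimators of varextropy are consistent. No condition is placed on the marginal density, and joint densities need not exist. For independent data, strong consistency holds for every density if and only if $m\to\infty$ and $m/n\to0$. Over the stationary sequences with an arbitrary strong mixing rate $a$, weak consistency holds if and only if, in addition, $na(\varepsilon m)/m\to0$ for all $\varepsilon>0$. For nondecreasing windows, and under a mild regularity condition on either the rate or the window, the additional condition for strong consistency is $\sum_n a(\varepsilon m_n)/m_n<\infty$ for all $\varepsilon>0$. A strongly consistent test of uniformity is obtained as an application.

## 1 Introduction

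Let $X$ be a random variable with density $f$ and distribution function $F$. The entropy of $X$ is the mean of $-\log f(X)$, and its estimation from sample spacings goes back to Vasicek [15]. A dual measure, the extropy $J(X)=-\frac12\int f^2$, is due to Lad et al. [10], and Qiu and Jia [13] estimated it by spacings. The corresponding measure of variability is the varextropy of Vaselabadi et al. [14],

$$VJ(X)=\operatorname{Var}\Big[-\tfrac12f(X)\Big]=\frac14\Big[\int f^3-\Big(\int f^2\Big)^2\Big].$$

We put $VJ(X)=\infty$ when $\int f^3=\infty$.

Goodarzi and Zamini [8] gave five estimators of $VJ(X)$. Two of them, $VJV_{m,n}$ and $VJQ_{m,n}$, use spacings with window size $m$. From a theorem of van Es [6], they deduced that $VJV_{m,n}\to VJ(X)$ a.s. when the observations are independent, $f$ is bounded, $m/\log n\to\infty$ and $m/n\to0$. For $VJQ_{m,n}$ they obtained convergence in probability, assuming independence, a bounded density and a finite variance. Related estimators appear in Chaudhary and Gupta [1].

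Strong laws for other sums of functions of spacings were proved by Ekström [4, 5]. For nearest neighbour estimators of $\int f^s$, $s>1$, Leonenko et al. [11] and Penrose and Yukich [12] treat independent data with a bounded density. Devroye and Györfi [3] characterize $L^1$ consistency of the nearest neighbour entropy estimator, also for independent data. Under dependence, Källberg et al. [9] estimate $\int f^2$ from finitely dependent sequences, and Young and Dunson [16] estimate entropy under smoothness, moment and mixing conditions.

Here we remove both boundedness and independence from the two theorems of [8], and we replace their window conditions by necessary and sufficient ones. The main results are Theorems 2.7 and 2.8. For a nondecreasing window with

$$m_n\to\infty,\qquad m_n/n\to0,\tag{1}$$

they give the following exact additional requirements for consistency over a class of stationary sequences.

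| Class | In probability | Almost surely |
|---|---|---|
| independent or finitely dependent | none | none |
| geometric strong mixing | $m_n/\log n\to\infty$ | $m_n/\log n\to\infty$ |
| $\alpha(x)=O(x^{-\gamma})$, $\gamma>0$ | $m_n^{1+\gamma}/n\to\infty$ | $\sum_n m_n^{-1-\gamma}<\infty$ |

Thus the logarithmic condition of [8] is unnecessary for independent data, and it is exactly what geometric mixing requires.

The main difficulty is that a single tight cluster of $m+1$ observations can make $VJV_{m,n}$ arbitrarily large. We control clusters by comparing cell counts with those of independent blocks, with an error that is bounded over all cells at once. The comparison combines the classical blocking and characteristic function arguments of Bernstein and of Volkonskii and Rozanov with a covariance inequality of Dehling and Philipp [2]. We also use Vasicek's factorization of a spacing, and interpolation between geometric sample sizes in the manner of Etemadi [7].

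Section 2 contains the estimators and the consistency theorems. Section 3 concerns testing uniformity, and Section 4 concludes.

## 2 Varextropy estimation for dependent data

### 2.1 Notation and auxiliary results

Throughout, $(X_t)_{t\in\mathbb Z}$ is strictly stationary with marginal density $f$ on $\mathbb R$. The order statistics of $X_1,\dots,X_n$ are $X_{(1)}\le\dots\le X_{(n)}$. We write $F(A)=\int_Af$, and $F_n$ for the empirical measure. For $x>0$ let

$$\alpha(x)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge x)\}.$$

If $\alpha(x)\to0$, the sequence is ergodic. Limits of estimators are taken in $[0,\infty]$, and constants $C$ may change from line to line.

**Lemma 2.1** (Dehling and Philipp [2]). *Let $\xi,\zeta$ be random elements of a real separable Hilbert space, measurable with respect to $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge x)$ respectively. If $\|\xi\|\le K$ and $\|\zeta\|\le K'$, then, with an absolute constant $C$,*

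$$|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le C\alpha(x)KK'.$$

*Proof.* Suppose that $\xi,\zeta$ take finitely many values, on events $A_i$ and $B_j$. The numbers $d_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$ satisfy $|\sum d_{ij}s_it_j|\le4\alpha(x)$ whenever $|s_i|,|t_j|\le1$. Grothendieck's inequality extends this bound, up to an absolute constant, to inner products of vectors of norm at most one. The general case follows by bounded approximation. ∎

Given positive integers $\ell,q$, consider the blocks

$$I_i=\{(2i-2)\ell+1,\dots,(2i-1)\ell\},\qquad1\le i\le q.$$

These blocks and their shifts by $\ell$ partition $\{1,\dots,2q\ell\}$. For $G\subset\{1,\dots,q\}$ put

$$S_G(u)=\sum_{i\in G}\sum_{t\in I_i}u(X_t),\qquad S_G(A)=S_G(1_A),$$

and omit $G$ when it is the whole set. A star indicates that the blocks of observations have been replaced by independent blocks with the same laws.

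A *group of level $j$* is a nonempty set of the form $\{(i-1)2^j+1,\dots,i2^j\}\cap[1,q]$. Two groups of level $j$ are *siblings* if they partition a group of level $j+1$.

**Lemma 2.2.** *Let $b\ge\ell$ and $\rho=q\alpha(\ell)$. Let $\phi$ be a constant plus a smooth compactly supported real function, and let $\mathcal A$ be a countable family of disjoint Borel sets. Put $e_A=|E\phi(S(A)/b)-E\phi(S^*(A)/b)|$. Then, for $\omega_A\ge0$ and $1<s<\infty$,*

$$\sum_Ae_A\le C\rho\log(2q),\qquad\sum_A\omega_Ae_A\le C\rho\Big(\sum_A\omega_A^s\Big)^{1/s}.\tag{2}$$

*If $\mathcal A$ has $L<\infty$ members and $Z=\sum_A\phi(S(A)/b)$, then*

$$E(Z-EZ^*)^2\le C\Big(\rho L^{13/12}+\frac{q\ell}b\sum_AF(A)\Big).\tag{3}$$

*The constants depend only on $\phi$ and $s$.*

*Proof.* Take finitely many real functions $u_\nu$ with $\sum_\nu|u_\nu|\le B/\ell$ and weights $\omega_\nu\ge0$. Put

$$\chi_{G,\nu}=e^{\mathrm iS_G(u_\nu)},\qquad d_\nu=|Ee^{\mathrm iS(u_\nu)}-Ee^{\mathrm iS^*(u_\nu)}|.$$

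Splitting groups repeatedly gives

$$d_\nu\le\sum_{\{G,G'\}}|E\chi_{G,\nu}\chi_{G',\nu}-E\chi_{G,\nu}E\chi_{G',\nu}|,$$

where the sum is over sibling pairs. There are at most $q2^{-j}$ pairs of level $j$, and none unless $2^j<q$.

For $G$ of level $j$ we have $|\chi_{G,\nu}-1|\le2$ and $\sum_\nu|\chi_{G,\nu}-1|\le B2^j$. By Hölder's inequality, for $1<s\le\infty$,

$$\sum_\nu\omega_\nu|\chi_{G,\nu}-1|^2\le4\|\omega\|_s(B2^j)^{1-1/s}.$$

Apply Lemma 2.1 to $(z_\nu\sqrt{\omega_\nu}(\chi_{G,\nu}-1))_\nu$ and $(\sqrt{\omega_\nu}(\overline{\chi_{G',\nu}}-1))_\nu$, viewed as real vectors. Here the $z_\nu$ are constants of modulus one that rotate the individual covariances onto $[0,\infty)$. Summing over pairs,

$$\sum_\nu\omega_\nu d_\nu\le C\rho\|\omega\|_sB^{1-1/s}\sum_{j\ge0:\,2^j<q}2^{-j/s}.\tag{4}$$

By Fourier inversion, $\phi(x)=\int e^{\mathrm i\theta x}\pi(d\theta)$ with $\int(1+|\theta|)|\pi|(d\theta)<\infty$. Take $u_A=\theta1_A/b$ and $B=|\theta|$ in (4), and integrate. This proves (2) for finite families, hence for countable ones. The first inequality is the case $s=\infty$.

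Next take $\nu=(A,A')$, $u_\nu=(\theta1_A+\theta'1_{A'})/b$, $\omega_\nu=1$, $s=12$ and $B=L(|\theta|+|\theta'|)$. Integration gives $|EZ^2-E(Z^*)^2|\le C\rho L^{13/12}$. Also $|EZ^*|\le CL$, and $|EZ-EZ^*|\le C\rho L^{1/12}$ by (2). Therefore

$$E(Z-EZ^*)^2\le\operatorname{Var}Z^*+C\rho L^{13/12}.$$

Deleting block $i$ changes $Z^*$ by at most $CS^*_{\{i\}}(\bigcup A)/b$, and $ES^*_{\{i\}}(\bigcup A)^2\le\ell^2\sum_AF(A)$. The Efron–Stein inequality yields $\operatorname{Var}Z^*\le Cq\ell^2b^{-2}\sum_AF(A)$, and (3) follows. ∎

### 2.2 The first estimator

For $1\le j\le n-m$ let

$$\hat f_j=\hat f_j^{m,n}=\frac{m}{(n+1)(X_{(j+m)}-X_{(j)})}.$$

The first estimator of [8] is

$$VJV_{m,n}=\frac14\Big[\frac1{n-m}\sum_j\hat f_j^2-\Big(\frac1{n-m}\sum_j\hat f_j\Big)^2\Big].$$

An estimator is given the value $\infty$ if one of its denominators vanishes.

We first work with sequences of positive integers $b_k<n_k$. We write $N_k=n_k/b_k$ and assume:

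$(A_1)$: $b_k\to\infty$ and $\liminf N_{k+1}/N_k>1$.

$(A_2)$: $\sum_kN_k\,\alpha(\varepsilon b_k)<\infty$ for every $\varepsilon>0$.

These assumptions imply ergodicity. A sequence of pairs $(m,n)$ is *admissible* if $n\to\infty$, $m/n\to0$, and each pair satisfies $n_k/2\le n\le n_k$ and $m\ge b_k$ for some $k$.

**Theorem 2.3.** *Assume $(A_1)$ and $(A_2)$, and let $p>0$. With probability one, along every admissible sequence,*

$$\frac1n\sum_j\min\{1,|\hat f_j-f(X_{(j)})|\}\to0,\tag{5}$$

*and, if $\int f^{p+1}<\infty$,*

$$\frac1n\sum_j|\hat f_j-f(X_{(j)})|^p\to0.\tag{6}$$

*Proof.* We may discard finitely many $k$.

**Step 1: cells of equal probability.** Fix a positive integer $K$ and put $L=\lceil KN_k\rceil$. Consider the cells $\{x:(i-1)/L<F(x)\le i/L\}$, $1\le i\le L$, and let $D_k(n)=\sum_A|F_n(A)-1/L|$. We claim that

$$\max_{n_k/2\le n\le n_k}D_k(n)\to0\quad\text{a.s.}\tag{7}$$

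The quantity $nD_k(n)$ changes by at most 2 when $n$ increases by one. It is therefore enough to treat $n=\lceil\vartheta n_k\rceil$ for each rational $\vartheta\in[1/2,1]$.

Fix $\eta\in(0,1)$ and put

$$\ell=\lfloor\eta^2n/(4L)\rfloor,\qquad q=\lfloor n/(2\ell)\rfloor,\qquad b=q\ell/L.$$

Then $\ell\asymp b_k$ and $q\asymp N_k$, so $\rho$ is bounded by $(A_2)$. The variable $S^*(A)/b$ has mean 1 and variance at most $\ell/b\le\eta^2$.

Choose $\phi$ smooth and compactly supported with $|\phi(x)-(1-x)_+|\le\eta$ for $x\ge0$. Then $EZ^*/L\le2\eta$. By (3), $E(Z-EZ^*)^2/L^2\le CL^{-11/12}$, which is summable in $k$ by $(A_1)$. Hence, almost surely,

$$\sum_A\Big|\frac{S(A)}{q\ell}-\frac1L\Big|=\frac2L\sum_A\Big(1-\frac{S(A)}b\Big)_+\le6\eta+o(1).$$

The same holds for the shifted blocks, and fewer than $2\ell=o(n)$ observations remain. Letting $\eta\downarrow0$ along a sequence proves (7).

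**Step 2: proof of (5).** Let $\Lambda$ be the linear interpolation, at the points $i/L$, of the empirical distribution function of $F(X_1),\dots,F(X_n)$. Then $\int_0^1|\Lambda'-1|=D_k(n)$. The point $z_j=\min\{z:\Lambda(z)=j/n\}$ lies in the same interval $((i-1)/L,i/L]$ as $F(X_{(j)})$. So $\Delta_j=F(X_{(j+m)})-F(X_{(j)})$ satisfies

$$\Big|\Delta_j-\frac mn\Big|\le\int_{z_j}^{z_{j+m}}|\Lambda'-1|+\frac2L.$$

Each point belongs to at most $m$ of the intervals $[z_j,z_{j+m})$, and $n/m\le N_k$. Thus

$$\frac1n\sum_j\Big|\frac{n\Delta_j}m-1\Big|\le D_k(n)+\frac2K.$$

Since $K$ is arbitrary, almost surely along every admissible sequence,

$$\frac1n\sum_j\Big|\frac{n\Delta_j}m-1\Big|\to0,\qquad\max_j\Delta_j\to0.\tag{8}$$

When $\Delta_j>0$, we have

$$\hat f_j=\frac m{(n+1)\Delta_j}\cdot\frac{F(X_{(j+m)})-F(X_{(j)})}{X_{(j+m)}-X_{(j)}}.\tag{9}$$

Let $g_\eta(x)$ be the supremum of $|(F(z)-F(x))/(z-x)-f(x)|$ over $z>x$ with $F(z)-F(x)<\eta$. If $F'(x)=f(x)>0$, which is true for $F$-almost every $x$, then $g_\eta(x)\to0$ as $\eta\downarrow0$. By the ergodic theorem, $n^{-1}\sum_{t\le n}\min(1,g_\eta(X_t))$ converges a.s. to a limit that tends to zero with $\eta$.

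Together with (8), this shows that, outside a vanishing fraction of indices, the two factors in (9) are arbitrarily close to $1$ and to $f(X_{(j)})$. The empirical laws of $f(X_t)$, $t\le n$, are a.s. tight. This proves (5).

**Step 3: cells of equal length.** Assume now that $\int f^{p+1}<\infty$, and write $n=n_k$, $b=b_k$, $N=N_k$. Put $r=p+2$ and $\ell=\lfloor b/(32(r+1))\rfloor$. Let $q$ be the power of two with $n/(2\ell)\le q<n/\ell$. By $(A_2)$, $\rho_k=q\alpha(\ell)$ is summable.

The letter $y$ runs over $1,2,4,\dots$, and $y_k$ is the largest such number with $y_k^p\le N$. For $y\le y_k$ put $w=y^p/N$. Partition $\mathbb R$ into half-open cells of length $1/(Ny)$, and let

$$\lambda_A=NF(A),\qquad\mu=\sum_A\min(\lambda_A,\lambda_A^r),\qquad\tau(y)=\int\min(y^pf,\ f^{p+2}/y).$$

The number $\lambda_A$ is the average of $f/y$ over $A$. The convex function $\lambda\mapsto\int_0^\lambda\min(1,t^{r-1})\,dt$ lies between $r^{-1}\min(\lambda,\lambda^r)$ and $\min(\lambda,\lambda^r)$. Jensen's inequality and summation of geometric series give

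$$w\mu\le r\tau(y),\qquad\sum_y\tau(y)\le C\int f^{p+1}<\infty.\tag{10}$$

For fixed $k$, the values of $w$ form a geometric progression bounded by 1. For fixed $y$, they are at most 1 and decay geometrically in $k$, by $(A_1)$. Hence, for each $\theta>0$,

$$\sup_k\sum_{y\le y_k}w^\theta<\infty,\qquad\sum_k\sum_{y\le y_k}w^\theta(\tau(y)+\rho_k)<\infty.\tag{11}$$

Let $V_y$ be the number of cells with $S(A)\ge b/4$. We shall prove that, with $C$ independent of $M$,

$$\limsup_k\sum_{M\le y\le y_k}wV_y\le C\sum_{y\ge M}\tau(y)\quad\text{a.s.}\tag{12}$$

Choose $\phi$ as in Lemma 2.2 with $0\le\phi\le1$, $\phi=0$ on $[0,1/32]$ and $\phi=1$ on $[1/16,\infty)$. By Chernoff's bound, a sum of independent $[0,1]$-valued variables with mean $\nu$ exceeds $x$ with probability at most $\min(1,e\nu/x)^x$. Apply this to $S_G^*(A)/\ell$ with $x=b/(32\ell)\ge r+1$. It gives

$$E\phi(S_G^*(A)/b)\le C\min(1,\lambda_A|G|/q)^{r+1}.\tag{13}$$

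Put $\kappa=1/(2r)$. We call a cell *large* if $\lambda_A>w^\kappa$, and *small* otherwise.

*Large cells.* For these cells, $\min(\lambda_A,\lambda_A^r)\ge w^{1/2}\max(1,\lambda_A)$. So (10) gives

$$\sum_{A\text{ large}}(1+\lambda_A)\le2w^{-1/2}\mu\le Cw^{-3/2}\tau(y).$$

Their contribution to $V_y$ is at most $Z=\sum_{A\text{ large}}\phi(S(A)/b)$, and $wEZ^*\le C\tau(y)$ by (10) and (13). Since $\tau$ and $\rho_k$ are bounded, (3) yields

$$w^2E(Z-EZ^*)^2\le Cw^{3/8}\tau(y).$$

The Cauchy–Schwarz inequality with weights $w^{1/4}$, followed by (11), shows that

$$\sum_kE\Big(\sum_{y\le y_k}w|Z-EZ^*|\Big)^2\le C\sum_k\sum_{y\le y_k}w^{1/8}\tau(y)<\infty.$$

Thus the large cells satisfy (12).

*Small cells.* In this part all sums and vectors are indexed by small cells. For a group $G$ define

$$x_G(A)=8S_G(A)/b,\qquad\xi_G(A)=1\{x_G(A)\ge1/2\},\qquad\zeta_G(A)=\min(1,x_G(A)).$$

For $x,x'\ge0$, the function $h(x)=(x-1)_+$ satisfies

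$$h(x+x')-h(x)-h(x')\le1\{x\ge\tfrac12\}\min(1,x')+1\{x'\ge\tfrac12\}\min(1,x).$$

Indeed, the left side vanishes if $x+x'\le1$, and it never exceeds $\min(x,x',1)$. Also $h(x_G(A))=0$ when $|G|=1$. Telescoping over groups, with $G'$ the sibling of $G$, we obtain

$$\#\{A\text{ small}:S(A)\ge b/4\}\le\sum_{|G|<q}\langle\xi_G,\zeta_{G'}\rangle.\tag{14}$$

We have $\|\zeta_G\|^2\le|G|$ and $E\zeta_G(A)\le8\lambda_A|G|/q$. Moreover,

$$\xi_G(A)\le\phi(S_G(A)/b),\qquad\sum_A\lambda_A^r\le\mu,\qquad\sum_A\lambda_A^{r+1}\le w^\kappa\mu.$$

Apply (2) to the blocks of $G$, with $\omega_A=\lambda_A$ and $s=r$ in the second inequality. Together with (13), this gives

$$E\|\xi_G\|^2\le C\frac{|G|}q\big(w^\kappa\mu+\rho_k\log(2|G|)\big),\tag{15}$$

$$\sum_A\lambda_AE\xi_G(A)\le C\frac{|G|}q\big(w^\kappa\mu+\rho_k\mu^{1/r}\big).\tag{16}$$

Let $\Omega_{k,y}$ be the event that $\|\xi_G\|^2>|G|^{1/2}/w$ for some group $G$. There are $q2^{-j}$ groups of size $2^j$. By (15) and Markov's inequality,

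$$P(\Omega_{k,y})\le Cw\sum_{j\ge0}2^{-j/2}\big(w^\kappa\mu+(j+1)\rho_k\big)\le Cw(w^\kappa\mu+\rho_k).$$

Let $W_{k,y}$ be the right side of (14) with each $\xi_G$ replaced by $\xi_G1\{\|\xi_G\|^2\le|G|^{1/2}/w\}$. The replacement changes nothing outside $\Omega_{k,y}$. By Lemma 2.1 and (16),

$$\begin{aligned}EW_{k,y}&\le C\sum_{j\ge0:\,2^j<q}\frac q{2^j}\Big[\alpha(\ell)w^{-1/2}2^{3j/4}+\Big(\frac{2^j}q\Big)^2\big(w^\kappa\mu+\rho_k\mu^{1/r}\big)\Big]\\&\le C\big(\rho_kw^{-1/2}+w^\kappa\mu\big).\end{aligned}$$

The last inequality uses $\mu\le C/w$ and $r\ge2$. Consequently

$$P(\Omega_{k,y})+wEW_{k,y}\le C\big(w^\kappa\tau(y)+w^{1/2}\rho_k\big),$$

which is summable over $k$ and $y\le y_k$ by (11). Almost surely, only finitely many $\Omega_{k,y}$ occur and $\sum_{y\le y_k}wW_{k,y}\to0$. The small cells therefore contribute zero to the left side of (12), and (12) is proved.

**Step 4: from cells to spacings.** Call a cell *crowded* if it contains at least $b/2$ of $X_1,\dots,X_n$, and let $V'_y$ be the number of crowded cells. Such a cell receives at least $b/4$ observations from the blocks or from their shifts. So (12) also holds for $V'_y$. Letting $M\to\infty$ shows that the term with $y=y_k$ tends to zero. Its weight $w$ exceeds $2^{-p}$, so $V'_{y_k}=0$ eventually, almost surely.

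Write $\hat f_j=\hat f_j^{b,n}$. If $\hat f_j\ge y$, the interval $[X_{(j)},X_{(j+b)}]$ is shorter than $1/(Ny)$. It then meets at most two cells, one of which is crowded. In particular, $\max_j\hat f_j<y_k$ eventually.

If $y\le\hat f_j<2y$, this interval has length at least $1/(4Ny)$ and lies in the union of a crowded cell and its two neighbours. The intervals $[X_{(j)},X_{(j+b)})$ cover each point at most $b$ times. Hence there are at most $12bV'_y$ such indices, and they contribute at most $12\cdot2^pwV'_y$ to $n^{-1}\sum_j\hat f_j^p$.

Put $\Gamma(m,n,M)=n^{-1}\sum_j\big((\hat f_j^{m,n})^p-M\big)_+$. From (10) and (12) we conclude that

$$\lim_{M\to\infty}\limsup_k\Gamma(b_k,n_k,M)=0\quad\text{a.s.}\tag{17}$$

**Step 5: all admissible pairs.** Let $n_k/2\le n\le n_k$, $m\ge b=b_k$ and $d=\lfloor m/b\rfloor$. An $m$-spacing contains $d$ consecutive $b$-spacings, and $m\le2db$. Convexity of $x^{-p}$ gives

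$$(\hat f_j^{m,n})^p\le\frac{2^p}d\sum_{i=0}^{d-1}(\hat f_{j+ib}^{b,n})^p.$$

It follows that $\Gamma(m,n,2^pM)\le2^p\Gamma(b,n,M)$.

Adding observations cannot increase the distance from an observation to its $b$th successor. So there is an injection $j\mapsto j'$ with $\hat f_j^{b,n}\le2\hat f_{j'}^{b,n_k}$. Combining the two bounds,

$$\Gamma(m,n,4^pM)\le2\cdot4^p\,\Gamma(b_k,n_k,M).$$

By (17), along every admissible sequence the numbers $\hat f_j^p$ are eventually uniformly integrable with respect to the weights $1/n$. So are the numbers $f(X_{(j)})^p$, by the ergodic theorem. Now (5) implies (6). ∎

**Theorem 2.4.** *Under $(A_1)$ and $(A_2)$, with probability one, $VJV_{m,n}\to VJ(X)$ along every admissible sequence.*

*Proof.* By (5), the ergodic theorem and $m=o(n)$, the empirical law of the $\hat f_j$ converges weakly to the law of $f(X)$. If $\int f^3<\infty$, the uniform integrability in Step 5, with $p=2$, gives convergence of the first two moments.

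If $\int f^3=\infty$, use the identity

$$VJV_{m,n}=\frac1{8(n-m)^2}\sum_{i,j}(\hat f_i-\hat f_j)^2$$

whenever the estimator is finite. Weak convergence gives $\liminf VJV_{m,n}\ge\frac18E(f(X)-f(X'))^2=\infty$, where $X'$ is an independent copy of $X$. ∎

### 2.3 The second estimator

Let $m<n/2$. Put $X_{(i)}=X_{(1)}$ for $i<1$ and $X_{(i)}=X_{(n)}$ for $i>n$. For $1\le i\le n$ define

$$\check f_i=\frac{\min(i+m,n)-\max(i-m,1)}{n(X_{(i+m)}-X_{(i-m)})}.$$

The fifth estimator of [8] can be written as

$$VJQ_{m,n}=\frac14\Big[\frac1n\sum_i\check f_i^2-\Big(\frac1n\sum_i\check f_i\Big)^2\Big].$$

**Theorem 2.5.** *Under $(A_1)$ and $(A_2)$, with probability one, $VJQ_{m,n}\to VJ(X)$ along every admissible sequence.*

*Proof.* For $m<i\le n-m$ we have $\check f_i=\frac{n+1}n\hat f_{i-m}^{2m,n}$, and the pairs $(2m,n)$ are admissible. Only $2m=o(n)$ other indices remain, so the empirical law of the $\check f_i$ converges weakly to the law of $f(X)$.

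Furthermore, $\check f_i\le4\hat f_i^{m,n}$ for $i\le m$, and $\check f_i\le4\hat f_{i-m}^{m,n}$ for $i>n-m$. Thus the $\check f_i^2$ are eventually uniformly integrable when $\int f^3<\infty$. The proof of Theorem 2.4 now applies. ∎

### 2.4 The exact conditions on the window size

A *rate* is a nonincreasing function $a:(0,\infty)\to[0,\infty)$ with $a(x)\to0$ as $x\to\infty$. Let $\mathcal M(a)$ be the class of stationary sequences that have a marginal density and satisfy $\alpha(x)\le Ca(cx)$ for some $C,c>0$ and all large $x$. Every such class contains the i.i.d. sequences with a density.

In this subsection $1\le m_n<n/2$ for $n\ge3$, and $\widehat{VJ}_n$ denotes either $VJV_{m_n,n}$ or $VJQ_{m_n,n}$. The next lemma supplies the counterexamples. They have no ties, so they do not depend on our convention for zero spacings.

**Lemma 2.6.** *Assume (1), and let $R$ be a nonnegative integer random variable with $ER\le1/2$. There is a stationary sequence with $U(0,1)$ marginal, absolutely continuous finite-dimensional distributions, and*

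$$\alpha(k)\le2\sum_{j\ge k}P(R\ge j)\le2E[R\,1\{R\ge k\}],\qquad k=1,2,\dots,\tag{18}$$

*that has the following properties.*

*(a) If $\limsup nP(R\ge4m_n)>0$, then $\widehat{VJ}_n$ is not bounded in probability.*

*(b) If $m_n$ is nondecreasing and $\sum_nP(R\ge4m_n)=\infty$, then $\limsup\widehat{VJ}_n=\infty$ a.s.*

*Proof.* Let $R_i,U_i,U'_i$, $i\in\mathbb Z$, be independent, with $R_i$ distributed as $R$ and $U_i,U_i'$ uniform on $(0,1)$. Define

$$\sigma(t)=\min\{i\le t:i+R_i\ge t\},\qquad v(l)=\min\big(\{1\}\cup\{n^{-3}:4m_n\le l\}\big).$$

The index $\sigma(t)$ is finite a.s. by the Borel–Cantelli lemma, and $v(l)>0$ because $m_n\to\infty$. Put

$$X_t=U_{\sigma(t)}+v(R_{\sigma(t)})U'_t\pmod1.$$

This sequence is stationary and ergodic with uniform marginal. Given all $R_i$ and $U_i$, its terms are independent and have densities.

Outside an event of probability at most $\sum_{j\ge k}P(R\ge j)$, the variables $X_t$, $t\ge k$, are unchanged if the minimum defining $\sigma(t)$ is restricted to $i\ge1$. The modified variables are independent of $(X_t)_{t\le0}$. This proves (18).

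Let $B_n$ count the indices $1\le i\le n/2$ with $\sigma(i)=i$ and $R_i\ge4m_n$. For such an $i$, we have $\sigma(t)=i$ for $i\le t\le i+4m_n$. So if $n$ is large and $B_n>0$, at least $2m_n+1$ observations lie in an interval of length $n^{-3}$. Then $\max\hat f_j$ and $\max\check f_j$ are at least $n^2/2$.

Almost surely the sample range eventually exceeds $1/2$. Some gap then exceeds $1/(2n)$, so $\min\hat f_j$ and $\min\check f_j$ are at most $4m_n\le n$. Hence, almost surely, for all large $n$,

$$B_n>0\quad\Longrightarrow\quad\widehat{VJ}_n\ge\frac{(n^2/2-n)^2}{8n}.\tag{19}$$

The event $\{\sigma(i)=i\}$ depends only on $(R_j)_{j<i}$ and has probability at least $1-ER\ge1/2$. With $\nu=\lfloor n/2\rfloor P(R\ge4m_n)$, we get $EB_n\ge\nu/2$ and $EB_n^2\le\nu+\nu^2$. Thus $P(B_n>0)\ge\nu/(4+4\nu)$, and (a) follows from (19).

For (b), the sequence $P(R\ge4m_{2i})$ is nonincreasing and not summable. By the ergodic theorem and summation by parts,

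$$\sum_i1\{\sigma(i)=i\}P(R\ge4m_{2i})=\infty\quad\text{a.s.}$$

Lévy's conditional Borel–Cantelli lemma shows that the events $\{\sigma(i)=i,\ R_i\ge4m_{2i}\}$ occur infinitely often. So $B_{2i}>0$ infinitely often, and (19) gives (b). ∎

**Theorem 2.7.** *For every rate $a$, the following are equivalent.*

*(i) $\widehat{VJ}_n\to VJ(X)$ in probability for every sequence in $\mathcal M(a)$.*

*(ii) The same holds for every sequence in $\mathcal M(a)$ with a bounded density.*

*(iii) Condition (1) holds and*

$$\frac n{m_n}\,a(\varepsilon m_n)\to0\quad\text{for every }\varepsilon>0.\tag{20}$$

*Proof.* Assume (iii). Every subsequence of sample sizes has a further subsequence $n_k$ such that, with $b_k=m_{n_k}$,

$$N_{k+1}\ge2N_k,\qquad N_k\,a(b_k/k)\le2^{-k}.$$

Then $(A_1)$ and $(A_2)$ hold, and Theorems 2.4 and 2.5 give almost sure convergence along $n_k$. This proves (i), which implies (ii).

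Assume (ii). Suppose that $m_n=m$ along a subsequence, and take i.i.d. $U(0,1)$ data. Represent the uniform spacings as normalized independent exponential variables. By the ergodic theorem, the empirical laws of the $\hat f_j$ and of the $\check f_i$ converge in probability to the laws of $m/Y_m$ and $2m/Y_{2m}$, where $Y_l$ is gamma with shape $l$. These laws are nondegenerate, while $VJ(X)=0$. This contradicts (ii), so $m_n\to\infty$.

Suppose next that $m_n/n\to c\in(0,1/2]$ along a subsequence. Take i.i.d. data uniform on $[0,c/2]\cup[1+c/2,2]$, so that again $VJ(X)=0$. By the Glivenko–Cantelli theorem, $\hat f_j$ approaches $c/(1+c)$ for $j/n$ in compact subsets of $(0,c/2)$, and approaches 1 for $j/n$ in compact subsets of $(c/2,1-c)$. Similarly, for $i\le m_n$ and $u=i/n$, the difference $\check f_i-(u+c)/(1+u+c)$ tends to zero uniformly. Both empirical variances stay away from zero, contradicting (ii). Hence (1) holds.

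Finally, suppose that (20) fails for some $\varepsilon$. Choose $n_i$ so that $a_i=a(\varepsilon m_{n_i})$ satisfies $\inf_in_ia_i/m_{n_i}>0$ and $a_{i+1}\le a_i/2$. Let

$$P(R=4m_{n_i})=ca_i/m_{n_i},$$

with the remaining mass at zero and $c>0$ so small that $ER\le1/2$. Then $E[R\,1\{R\ge k\}]\le8ca(\varepsilon k/4)$. The sequence of Lemma 2.6 belongs to $\mathcal M(a)$, and part (a) contradicts (ii). ∎

For almost sure convergence we use one of two regularity conditions.

$(R_1)$: $x^\delta a(x)$ is nonincreasing for some $\delta>0$.

$(R_2)$: $\limsup m_{2n}/m_n<2$.

**Theorem 2.8.** *Let $a$ be a rate and let $m_n$ be nondecreasing. Assume $(R_1)$ or $(R_2)$. The following are equivalent.*

*(i) $\widehat{VJ}_n\to VJ(X)$ a.s. for every sequence in $\mathcal M(a)$.*

*(ii) The same holds for every sequence in $\mathcal M(a)$ with a bounded density.*

*(iii) Condition (1) holds and*

$$\sum_n\frac{a(\varepsilon m_n)}{m_n}<\infty\quad\text{for every }\varepsilon>0.\tag{21}$$

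*Under (iii), with probability one, convergence holds simultaneously for all windows $m'_n\ge m_n$ with $m'_n/n\to0$. In particular, $m'_n$ may depend on the data.*

*Proof.* Write $\bar m_k=m_{2^k}$ for $k\ge2$. By Cauchy condensation, the series in (21) converges if and only if

$$\sum_k2^ka(\varepsilon\bar m_k)/\bar m_k<\infty.\tag{22}$$

Assume (iii) and put $n_k=2^{k+1}$. Under $(R_2)$, the choice $b_k=\bar m_k$ satisfies $(A_1)$ and $(A_2)$.

Under $(R_1)$, choose $\theta\in(1,2)$ with $\theta^{1+\delta}>2$, and put

$$\beta_k=\min_{2\le j\le k}\bar m_j\theta^{k-j},\qquad b_k=\lceil\beta_k\rceil\le\bar m_k.$$

Then $\beta_k\to\infty$ and $\beta_{k+1}\le\theta\beta_k$, which gives $(A_1)$. Also

$$\frac{2^ka(\varepsilon b_k)}{b_k}\le\sum_{j=2}^k\Big(\frac2{\theta^{1+\delta}}\Big)^{k-j}\frac{2^ja(\varepsilon\bar m_j)}{\bar m_j}.$$

Summing over $k$ and using (22) gives $(A_2)$.

In both cases the pairs $(m'_n,n)$ are admissible. Theorems 2.4 and 2.5 prove (i) and the last assertion. Clearly (i) implies (ii).

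Assume (ii). Theorem 2.7 gives (1). Suppose that (21) fails for some $\varepsilon$. We construct $R$ for Lemma 2.6, with $c>0$ so small that $ER\le1/2$.

Under $(R_1)$, let $P(R\ge j)=ca(\varepsilon j/4)/j$ for $j\ge1$. Then $\sum_{j\ge k}P(R\ge j)\le Ca(\varepsilon k/4)$ and $\sum_nP(R\ge4m_n)=\infty$.

Under $(R_2)$, put $a_k=a(\varepsilon\bar m_k)$ and $t_k=2^k/\bar m_k$. For each $k$ place mass $c(a_k-a_{k+1})/\bar m_k$ at $4\bar m_k$, and place the remaining mass at zero. Then $E[R\,1\{R\ge j\}]\le4ca(\varepsilon j/4)$. By $(R_2)$, $\sum_{i\le k}t_i\le Ct_k$. Therefore

$$\sum_nP(R\ge4m_n)\ge\frac c2\sum_kt_k(a_k-a_{k+1})\ge\frac c{2C}\sum_it_ia_i=\infty.$$

In either case the sequence of Lemma 2.6 belongs to $\mathcal M(a)$, and part (b) contradicts (ii). ∎

**Remark 2.9.** The rates $0$, $e^{-x}/x$ and $x^{-\gamma}$ satisfy $(R_1)$ and give the table in Section 1. In particular, the window $m=[\sqrt n+0.5]$ used in the simulations of [8] is consistent over the class $\alpha(x)=O(x^{-\gamma})$ if and only if $\gamma>1$.

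**Remark 2.10.** For i.i.d. data, monotonicity of the window is not needed. Under (1), apply the last assertion of Theorem 2.8 with $a=0$ to the minorant $\inf_{j\ge n}m_j$. The necessity of (1) was proved with i.i.d. examples. So each estimator is strongly consistent for all i.i.d. samples with a density if and only if (1) holds.

## 3 A test of uniformity

Varextropy vanishes for the uniform distribution on any set of finite positive measure, for example on $[0,1/2]$. Its value alone therefore does not single out $U(0,1)$ among densities on $[0,1]$. We add a term to the statistic $VJV_{m,n}$ used in [8] and consider, with $m=m_n$,

$$G_n=VJV_{m,n}+\frac14\Big(\frac1{n-m}\sum_j\hat f_j-1\Big)^2=\frac1{4(n-m)}\sum_j(\hat f_j-1)^2.$$

The null hypothesis is that the observations are i.i.d. $U(0,1)$. Fix a significance level, let $c_n$ be the corresponding upper quantile of $G_n$ under this hypothesis, and reject when $G_n>c_n$.

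**Theorem 3.1.** *Assume the hypotheses and condition (iii) of Theorem 2.8. For every sequence in $\mathcal M(a)$ whose marginal distribution is concentrated on $[0,1]$ and differs from $U(0,1)$, the test rejects for all large $n$ with probability one.*

*Proof.* If $\int f^3<\infty$, then (6) with $p=2$ and the ergodic theorem give $G_n\to\frac14\int f(f-1)^2$ a.s. Otherwise $G_n\ge VJV_{m,n}\to\infty$ a.s. The limit vanishes only if $f\in\{0,1\}$ almost everywhere. For a density on $[0,1]$, this forces $f=1$ almost everywhere on $[0,1]$. Hence $c_n\to0$, while $G_n$ has a positive limit under the alternative. ∎

## 4 Conclusion

The two spacing estimators of varextropy are consistent for every density, under window conditions that depend only on the strength of dependence. The criterion for convergence in probability is exact for every strong mixing rate. The criterion for almost sure convergence is exact for nondecreasing windows under $(R_1)$ or $(R_2)$, which covers finite dependence and all geometric and polynomial rates. We have not determined the almost sure criterion when both regularity conditions fail.
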